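\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}

\title{\bf Monotone Worst-Case Improvement and Convergence Rates\\
for Robust Linear Learning MPC with Finitely Many Roll-Outs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We design a Learning Model Predictive Controller (LMPC) for known linear systems with bounded additive disturbances, compact convex constraints and a convex cost that penalizes the distance to an invariant goal set. Rosolia and Borrelli proved safety and worst-case improvement for an LMPC that needs exact reachable sets and exact policy evaluation; their sample-based version loses these guarantees. First, we show that finitely many roll-outs suffice. Our controller, which carries one integer of memory, is robustly safe, and its true worst-case cost is non-increasing over the iterations at every feasible state. Next, we add a local controllability and growth condition and randomize the initial states of the roll-outs. The feasible set then converges to the maximal robust control invariant set, and the worst-case cost converges to the min-max optimum, uniformly on compact subsets of the interior of that set. After $R$ roll-outs in dimension $n$, both errors are almost surely $O(R^{-2/n})$ up to logarithmic factors. Finally, an example shows that the exponent $2/n$ is optimal, in terms of the number of stored states, for controllers of this form.
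\end{abstract}

\section{Introduction}
A predictive controller that repeats a task can learn its terminal set and terminal cost from earlier executions. For deterministic systems, LMPC does so by interpolating the visited states and their recorded costs \cite{lmpc}. With disturbances, a recorded trajectory reveals neither all the states that could have been reached nor the worst cost that could have been paid. Rosolia and Borrelli \cite{source} therefore use all the robust reachable sets of the previous policy and the solution of its Bellman equation. They prove robust feasibility and convergence to a goal set, a non-increasing worst-case cost at a repeated initial state, and a non-shrinking domain \cite[Theorems 1--3]{source}. They point out that invariance and the Lyapunov property are lost when these objects are estimated from simulations, called roll-outs, and they leave probability bounds open. Convergence to the optimum is not established there, even with exact data.

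Several designs obtain safety from finite data. In \cite[Theorem IV.2]{wz}, the convex hull of previously feasible states is shown to be safe under a backup controller. The robust LMPC of \cite{rzb} stores the vertices of predicted reachable sets. It guarantees input-to-state stability and a non-increasing bound on the disturbance-free cost. The scheme in \cite{pkb} stores predicted tubes, allows uncertain parameters and bounds the average cost, while \cite{abc} treats expected costs for nonlinear systems. None of these works shows that the true worst-case cost decreases with finite data, or that it approaches the min-max optimum. For deterministic linear systems, fixed points of LMPC are optimal under a constraint qualification and can be suboptimal without it \cite{licq}.

Bounds on value functions are also studied in approximate dynamic programming \cite{lr}. Robust dual dynamic programming \cite{rddp} solves finite-horizon min-max problems with interpolated upper bounds and cutting-plane lower bounds, and we use the same two representations. Recent complexity bounds for sampled dual dynamic programming \cite{leclere} concern expected costs, finite or discounted horizons, and Lipschitz cuts. Polyhedral robust control Lyapunov functions of a fixed complexity are designed in \cite{hmv}. We also borrow four classical ideas: approximating a convex set by projecting exterior points onto it \cite{dudley,bi}, exhausting the maximal invariant set by controllable sets \cite{gc}, switching among policies according to their values \cite{cgc}, and discarding an action by comparing bounds \cite{macqueen}.

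In this work we modify the LMPC of \cite{source} so that its guarantees survive sampling, and we strengthen them. Under Assumptions~\ref{a:O}--\ref{a:h}, for every horizon and every finite collection of roll-outs: \emph{i}) the closed loop robustly satisfies the constraints and converges to the goal set, \emph{ii}) the true worst-case cost is non-increasing at \emph{all} feasible states, although no policy is ever evaluated, and \emph{iii}) the domain does not shrink. Under the additional local Assumption~\ref{a:loc} and a randomized choice of initial states: \emph{iv}) the domain converges to the maximal robust control invariant set, and the cost converges to the optimum on compact subsets of its interior, both at the rate $R^{-2/n}$ up to logarithms. The problem is undiscounted, and the optimal cost need not be Lipschitz on its domain. Lastly, \emph{v}) no choice of stored states gives controllers of this form a better exponent in general. To our knowledge, \emph{ii}), \emph{iv}) and \emph{v}) are new for robust LMPC. The main difficulty is to obtain \emph{ii}) and \emph{iv}) with the same controller.

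\section{Problem Definition}
Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\in\W,
\end{equation}
subject to $x_t\in\X\subset\R^n$ and $u_t\in\U\subset\R^d$. The matrices and the nonempty compact convex sets $\X,\U,\W$ are known. A policy $\pi$ selects $u_t$ as a function of $x_0,\ldots,x_t$. Its worst-case cost and the optimal cost are
\[
J_\pi(x_0)=\sup_{w_0,w_1,\ldots\in\W}\ \sum_{t=0}^\infty h(x_t,u_t),\qquad J^*(x_0)=\inf_\pi J_\pi(x_0),
\]
where $J_\pi(x_0)=+\infty$ if some disturbance sequence causes a constraint violation. We denote by $\C$ the maximal robust control invariant set, that is, the set of states from which some policy robustly satisfies the constraints forever. Our goal is a sequence of safe policies $\pi^j$, with domains $\F^j$, such that $\F^j$ increases towards $\C$ and $J_{\pi^j}$ decreases towards $J^*$.

We write $|\cdot|$ for the Euclidean norm, $|x|_\Oo$ for the distance from $x$ to a set $\Oo$, and $\B(x,\tau)$ for a closed ball.

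\begin{assumption}\label{a:O}
The goal set $\Oo\subseteq\X$ is nonempty, compact and convex. For some gain $K$, we have $(A+BK)\Oo+\W\subseteq\Oo$ and $K\Oo\subseteq\U$.
\end{assumption}
\begin{assumption}\label{a:h}
The stage cost $h$ is continuous and convex, $h(x,Kx)=0$ for $x\in\Oo$, and $h(x,u)\ge\alpha(|x|_\Oo)$ for some $\alpha\in\mathcal K_\infty$.
\end{assumption}
In \cite{source} the bounds on $h$ are written for $h(x,0)$ and $h(0,u)$ only. Assumption~\ref{a:h} states the properties on which the Lyapunov argument relies. It holds for the cost $|x|_\Oo+|u|_{K\Oo}$ used there.

We will use three elementary tools.

\emph{Mixing.} Run two policies that satisfy the constraints, from $y$ and $y'$, under the same disturbances. The combination of the two trajectories with weights $1-\theta$ and $\theta$ is a feasible trajectory from $(1-\theta)y+\theta y'$, and its cost is at most the combination of the costs. This defines a policy, because past disturbances can be recovered from past states. In particular, $\C$ is convex.

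\emph{Bellman operator.} For $G:\R^n\to[0,\infty]$ let
\[
\T_uG(x)=h(x,u)+\sup_{w\in\W}G(Ax+Bu+w).
\]
Set $\T G(x)=\inf_{u\in\U}\T_uG(x)$ on $\X$ and $\T G=+\infty$ elsewhere. The operator $\T$ is monotone and commutes with adding constants. Let $\G$ be the class of lower semicontinuous convex functions $G\ge0$ that vanish on $\Oo$ and are infinite outside $\X$. Its largest element $Q^0$ is infinite outside $\Oo$, and its smallest element $L^0$ vanishes on $\X$. For $G\in\G$, compactness of $\U$ and Assumptions~\ref{a:O}--\ref{a:h} imply that the infimum is attained and that $\T G\in\G$. The continuation of a policy is again a policy. Hence, if $\pi$ applies $u$ at the initial state $x$, then
\begin{equation}\label{eq:dp}
J_\pi(x)\ge\T_uJ^*(x),\qquad\text{and so}\qquad \T J^*\le J^*.
\end{equation}

\emph{Tightening.} For $G\in\G$ and $\theta\in[0,1)$ define
\begin{equation}\label{eq:tight}
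G_\theta(x)=\min\{(1-\theta)G(y)\mid x=(1-\theta)y+\theta o,\ y\in\X,\ o\in\Oo\}.
\end{equation}
Thus $\epi G_\theta=(1-\theta)\epi G+\theta\epi Q^0$, where both sets are convex and $\epi Q^0\subseteq\epi G$. It follows that $G_\theta\in\G$, that $G_\theta$ is monotone in $G$ and equals $G$ for $\theta=0$, and that
\begin{equation}\label{eq:tprop}
(G_\varphi)_\theta=G_{\theta+\varphi-\theta\varphi},\qquad \theta\mapsto G_\theta(x)\text{ is convex and non-decreasing.}
\end{equation}
Similarly, the sets $\C_\theta=(1-\theta)\C+\theta\Oo$ decrease from $\C_0=\C$ to $\C_1=\Oo$. Every compact subset of the interior of $\C$ lies in some $\C_\theta$ with $\theta>0$.

\section{Learning Model Predictive Control}
This section builds an upper and a lower bound on $J^*$ from finite data, and then uses them to define the controller. Assumptions~\ref{a:O}--\ref{a:h} hold from here on, and the horizon $N\ge1$ is fixed.

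\subsection{Safe Set and Q-function}
Given stored states $\bar x_1,\ldots,\bar x_M\in\X$ with labels $q_1,\ldots,q_M\ge0$, we define $Q\in\G$ by
\begin{equation}\label{eq:Q}
Q(x)=\min\Big\{\sum_{i=1}^M\lambda_iq_i\ \Big|\ \lambda\ge0,\ \sum_{i=0}^M\lambda_i=1,\ x\in\lambda_0\Oo+\sum_{i=1}^M\lambda_i\bar x_i\Big\}.
\end{equation}
Its domain is the convex safe set $\mathcal{CS}=\conv(\Oo\cup\{\bar x_1,\ldots,\bar x_M\})$. With no data, $Q=Q^0$.

The set $\mathcal{CS}$ need not be invariant. We compensate by allowing any fraction of the predicted state to terminate in $\mathcal{CS}$ before the end of the horizon. Let $\conv\{G,G'\}$ be the largest convex function below $G,G'\in\G$. Its value at $x$ is the minimum of $\lambda G(y)+(1-\lambda)G'(y')$ over the convex combinations $x=\lambda y+(1-\lambda)y'$ with $y,y'\in\X$, where $0\cdot\infty=0$. By compactness it belongs to $\G$. Define
\begin{equation}\label{eq:M}
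P^0=Q,\qquad P^k=\conv\{Q,\T P^{k-1}\},\qquad \M Q=\T P^{N-1},
\end{equation}
and let $u_Q(x)$ be a minimizer of $\T_uP^{N-1}(x)$ over $u\in\U$. The operator $\M$ is monotone, and $\M Q\le\T^NQ$. If $\T Q\le Q$, then $\M Q=\T^NQ$ and $u_Q$ is the min-max MPC law used in \cite{source}.

To \emph{store} a state $\bar x\in\dom\M Q$ means to add it to \eqref{eq:Q} with the label $\M Q(\bar x)$, computed from the current $Q$. This can only decrease $Q$.

\begin{proposition}\label{p:lyap}
Let $Q$ be obtained from $Q^0$ by storing finitely many states. Then $J^*\le\M Q\le Q$, and
\begin{equation}\label{eq:lyap0}
\T_{u_Q(x)}(\M Q)(x)\le\M Q(x)\qquad\forall x\in\dom\M Q.
\end{equation}
\end{proposition}
\begin{proof}
We have $\M Q^0\le Q^0$ because $\M Q^0\in\G$. Suppose that $\M Q\le Q$ and that storing $\bar x$ produces $Q'$. The convex set $\epi\M Q$ contains $\epi Q$ and the new labeled point. Hence $\M Q'\le\M Q\le Q'$, and the inequality $\M Q\le Q$ is preserved.

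Since $P^1\le P^0$, the sequence $P^k$ is non-increasing. For $N\ge2$, the convex function $\M Q$ therefore lies below both $Q$ and $\T P^{N-2}$, so $\M Q\le P^{N-1}$. For $N=1$ this inequality has already been shown. It gives $\T_{u_Q(x)}(\M Q)(x)\le\T_{u_Q(x)}P^{N-1}(x)=\M Q(x)$. Summing \eqref{eq:lyap0} along closed-loop trajectories yields $J^*\le\M Q$.
\end{proof}

A \emph{roll-out} is a finite trajectory of \eqref{eq:sys} under $u_Q$ that starts in $\dom\M Q$. By \eqref{eq:lyap0} it stays in $\dom\M Q$ for all disturbances. Thus it is safe, and all its states can be stored.

\begin{remark}
If $\W$ has vertices $w^1,\ldots,w^l$, then $\M Q(x)$ is the value of one convex program on the usual scenario tree \cite{sm}. Index the nodes by words $s$ of length at most $N$ over $\{1,\ldots,l\}$, and let $\tilde h,\tilde Q$ be the closed perspectives of $h,Q$. Fix $(m_\emptyset,x_\emptyset)=(1,x)$, and set $(m_s,x_s,v_s)=0$ at the leaves. We minimize $v_\emptyset$ subject to
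\begin{gather*}
x_s\in m_s\X,\qquad u_s\in m_s\U,\qquad 0\le m_{si}\le m_s,\\
v_s\ge\tilde h(x_s,u_s,m_s)+v_{si}+\tilde Q(Ax_s+Bu_s+m_sw^i-x_{si},\,m_s-m_{si})
\end{gather*}
for all inner nodes $s$ and all $i$. For polyhedral sets and costs this is a linear program.
\end{remark}

\subsection{Lower Bound}
Given $L\in\G$ and a point $\zeta\in\R^{n+1}$, let $\hat z$ be the Euclidean projection of $\zeta$ onto $\epi\T^NL$. To \emph{cut} at $\zeta$ means to replace $L$ by the function whose epigraph is
\begin{equation}\label{eq:cut}
\epi L\cap\{z\mid(\zeta-\hat z)^\top(z-\hat z)\le0\}.
\end{equation}
This can only increase $L$.

\begin{proposition}\label{p:low}
If $L$ is obtained from $L^0$ by finitely many cuts, then $L\in\G$ and $L\le J^*$.
\end{proposition}
\begin{proof}
The claim holds for $L^0$. If it holds for $L$, then $\T^NL\le J^*$ by \eqref{eq:dp}. The half-space in \eqref{eq:cut} contains $\epi\T^NL$, and hence $\epi J^*\supseteq\Oo\times[0,\infty)$. In particular it is closed under upward translation. So \eqref{eq:cut} is the epigraph of a function in $\G$ that lies below $J^*$.
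\end{proof}

\subsection{Controller Design}
Iteration $j\ge1$ turns $(Q^{j-1},L^{j-1})$ into $(Q^j,L^j)$ by storing finitely many states and making finitely many cuts. Fix a non-increasing sequence $\theta_j\in[0,1)$ and set
\begin{equation}\label{eq:law}
V^j=(\M Q^j)_{\theta_j},\qquad \F^j=\dom V^j,\qquad \kappa^j(x)=(1-\theta_j)u_{Q^j}(y)+\theta_jKo,
\end{equation}
where $(y,o)$ attains the minimum in \eqref{eq:tight} for $V^j(x)$. Ties are broken once and for all. Then $V^{j+1}\le V^j$. Mixing \eqref{eq:lyap0} with the law $Kx$ on $\Oo$ gives
\begin{equation}\label{eq:lyap}
\kappa^j(x)\in\U,\qquad \T_{\kappa^j(x)}V^j(x)\le V^j(x)\qquad\forall x\in\F^j.
\end{equation}
Thus $J_{\kappa^j}\le V^j$. Decreasing upper bounds do not imply decreasing costs, since an old law may perform much better than its bound. For this reason the policy $\pi^j$ leaves an old law only when a newer one is certified to be no worse. It keeps a \emph{mode} $i\in\{1,\ldots,j\}$, initialized as the smallest index with $x_0\in\F^i$. At each time $t$ it performs two steps.
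\begin{enumerate}
\item For $k=i+1,\ldots,j$, in increasing order, replace the current mode $i$ by $k$ if
\begin{equation}\label{eq:test}
V^k(x_t)\le\T_{\kappa^i(x_t)}L^k(x_t).
\end{equation}
\item With the resulting mode $i_t$, apply $u_t=\kappa^{i_t}(x_t)$.
\end{enumerate}
This requires solving at most $j$ MPC problems per time step.

\subsection{Properties}
The next three theorems correspond to Theorems 1--3 of \cite{source}. They hold however the stored states and the cuts are selected, and $\theta_j=0$ is allowed. We write $S_t=\sum_{k<t}h(x_k,u_k)$ for the cost paid before time $t$.

\begin{theorem}\label{t:safe}
Let Assumptions~\ref{a:O}--\ref{a:h} hold and let $x_0\in\F^j$. Under either $\pi^j$ or $\kappa^j$, and for every disturbance sequence, the input is defined at all times, the constraints are satisfied, and $|x_t|_\Oo\to0$.
\end{theorem}
\begin{proof}
For $\kappa^j$ put $i_t=j$. In both cases the mode never decreases. So \eqref{eq:lyap} and $V^{k+1}\le V^k$ give
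\begin{equation}\label{eq:dec}
V^{i_{t+1}}(x_{t+1})\le V^{i_t}(x_{t+1})\le V^{i_t}(x_t)-h(x_t,u_t).
\end{equation}
By induction, $x_t\in\F^{i_t}\subseteq\X$ and $u_t\in\U$. Summing gives $\sum_t\alpha(|x_t|_\Oo)<\infty$.
\end{proof}

We now compare the true worst-case costs of consecutive policies.

\begin{theorem}\label{t:mono}
Let Assumptions~\ref{a:O}--\ref{a:h} hold. Then $J_{\pi^{j+1}}(x)\le J_{\pi^j}(x)$ for all $j\ge1$ and all $x\in\F^j$.
\end{theorem}
\begin{proof}
Run both policies from $x$ under the same disturbance sequence. They start in the same mode and coincide until the test \eqref{eq:test} succeeds for $k=j+1$. If it never does, their realized costs are equal.

Otherwise, let $t$ be the time at which it succeeds, and let $i$ be the mode just before that test. The policy $\pi^j$ applies $u=\kappa^i(x_t)$ at time $t$, whereas $\pi^{j+1}$ applies $\kappa^{j+1}$ from then on. By \eqref{eq:lyap}, \eqref{eq:test} and Proposition~\ref{p:low}, the realized cost of $\pi^{j+1}$ is at most
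\[
S_t+V^{j+1}(x_t)\le S_t+\T_uL^{j+1}(x_t)\le S_t+\T_uJ^*(x_t)\le J_{\pi^j}(x).
\]
The last inequality is \eqref{eq:dp}, applied to the continuation of $\pi^j$ after $w_0,\ldots,w_{t-1}$. Taking the supremum over the disturbance sequence completes the proof.
\end{proof}

\begin{theorem}\label{t:dom}
Let Assumptions~\ref{a:O}--\ref{a:h} hold. Then $\F^j\subseteq\F^{j+1}\subseteq\C$ for all $j\ge1$.
\end{theorem}
\begin{proof}
The first inclusion follows from $V^{j+1}\le V^j$, and the second from Theorem~\ref{t:safe}.
\end{proof}

\section{Practical Implementation}
We now specify where the roll-outs start and bound the distance to optimality. This requires a condition near the goal set, which is a local form of the cost controllability used in \cite{lr,gr}. Let $\hat V=\T^NQ^0$ be the optimal cost of reaching $\Oo$ in $N$ steps.

\begin{assumption}\label{a:loc}
There are $p\ge1$, $r\in(0,1]$ and $c_1,c_2>0$ such that $h(x,u)\ge c_1|x|_\Oo^p$ on $\X\times\U$, and $\hat V(x)\le c_2|x|_\Oo^p$ for all $x\in\R^n$ with $|x|_\Oo\le r$.
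\end{assumption}

\begin{remark}
Suppose that $c_1|x|^p_\Oo\le h(x,u)\le c(|x|_\Oo+|u|_{K\Oo})^p$, and that $\Oo$ and $K\Oo$ lie in the interiors of $\X$ and $\U$. Then Assumption~\ref{a:loc} holds if $(A,B)$ is controllable in $N$ steps. Indeed, write $x=o+e$ with $o\in\Oo$ and $|e|=|x|_\Oo$. To the trajectory from $o$ under the gain $K$, add a disturbance-free trajectory that is linear in $e$ and steers $e$ to zero. If instead $(A+BK)\Oo+\W$ lies in the interior of $\Oo$, the input $Kx$ shows that the assumption holds for every $N\ge1$.
\end{remark}

\subsection{Choice of the Roll-Outs}\label{s:rule}
Let $b=2+\max_{x\in\X}|x|$. The cone $\Gamma=\{(\xi,|\xi|-b)\mid\xi\in\R^n\}$ surrounds $\X\times[0,\infty)$. Iteration $j$ repeats the following steps $2^j$ times, always with the current $Q$ and $L$.
\begin{enumerate}
\item Draw $\xi\in\R^n$, independently of the past, with density proportional to $(1+|\xi|)^{-n-1}$. We call $\zeta=(\xi,|\xi|-b)\in\Gamma$ the \emph{target}.
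\item Project $\zeta$ onto $\epi\M Q$, and let $x_0$ be the state component of the projection.
\item Perform a roll-out from $x_0$, with any disturbances and any finite length, possibly zero. Store its states, including $x_0$.
\item Cut at $\zeta$.
\end{enumerate}
In \eqref{eq:law} we use the non-increasing sequence
\begin{equation}\label{eq:theta}
\theta_j=\min\{1/2,\ (j+1)^{11}4^{-j/n}\}.
\end{equation}
After $j$ iterations there have been $R=2^{j+1}-2$ roll-outs, so $\theta_j=O(R^{-2/n}\log^{11}R)$. We have not tried to minimize the power of the logarithm. Constants below may depend on the system, the cost, the constraints and $N$.

\subsection{Exact Value Iteration}
We first collect some facts that do not involve sampling. Let $\bar c=N\max_{\X\times\U}h$, so that $\T^{Nm}Q^0\le m\bar c$ on its domain. If $|x|_\Oo\le r/2$, the identity $o+e=\frac12(o+2e)+\frac12o$ gives $\hat V_{1/2}(x)\le2^pc_2|x|^p_\Oo$. Otherwise $h(x,u)\ge c_1(r/2)^p$. Hence there is $\lambda\in(0,1)$ such that
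\begin{equation}\label{eq:lam}
h(x,u)\ge\lambda\min\{1,\hat V_{1/2}(x)\}\qquad\text{on }\X\times\U.
\end{equation}
A non-negative sequence with $g_{t+1}\le g_t-\lambda\min\{1,g_t\}$ decreases linearly until it is at most one, and geometrically afterwards. For $\varepsilon\in(0,1)$ it therefore satisfies
\begin{equation}\label{eq:decay}
g_t\le\varepsilon\qquad\text{whenever }t\ge1+(g_0+\log(1/\varepsilon))/\lambda.
\end{equation}

\begin{proposition}\label{p:vi}
Let Assumptions~\ref{a:O}--\ref{a:loc} hold. For $G\in\G$, $\varphi\in(0,1)$ and $|e|\le\varphi r$,
\begin{equation}\label{eq:margin}
\T^N(G_\varphi)(x+e)\le(\T^NG)_\varphi(x)+\varphi\bar c.
\end{equation}
Moreover, there is $C_0$ such that, for all $\varepsilon\in(0,1/2]$, $\ell\ge0$ and integers $m\ge C_0(\ell+\log(1/\varepsilon))$:
\begin{enumerate}
\item[(a)] $\C_\varepsilon\subseteq\dom\T^{Nm}Q^0$;
\item[(b)] $\T^{Nm}Q^0(x)\le\T^{Nm}L^0(x)+\varepsilon$ whenever $\T^{Nm}L^0(x)\le\ell$.
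\end{enumerate}
\end{proposition}
\begin{proof}
Let $x=(1-\varphi)y+\varphi o$ attain a finite value of $(\T^NG)_\varphi(x)$. Then $x+e=(1-\varphi)y+\varphi(o+e/\varphi)$ and $\hat V(o+e/\varphi)\le\bar c$. Mixing the optimal policies for $\T^NG(y)$ and $\hat V(o+e/\varphi)$ proves \eqref{eq:margin}.

(a) Let $\rho=r/\operatorname{diam}\X$, $\theta\in(0,1)$ and $\theta'=\min\{1,(1+\rho)\theta\}$. A point $(1-\theta)y+\theta o\in\C_\theta$ equals $(1-\theta')y+\theta'o'$, where $o'=o+\frac{\theta'-\theta}{\theta'}(y-o)$ satisfies $|o'|_\Oo\le r$. Mix a policy that keeps $y$ in $\C$ with one that steers $o'$ to $\Oo$ in $N$ steps. This steers $\C_\theta$ to $\C_{\theta'}$. After $\lceil\log(1/\varepsilon)/\log(1+\rho)\rceil$ such rounds, $\C_\varepsilon$ has been steered to $\Oo$.

(b) Follow an optimal policy for $\T^{Nm}L^0(x)$, and let $g_t=\T^{Nm-t}L^0(x_t)$. Then $g_{t+1}\le g_t-h(x_t,u_t)$ and $g_t\le J^*(x_t)\le\hat V(x_t)\le\hat V_{1/2}(x_t)$. Put $t^*=\lceil1+(\ell+\log(1/(\lambda\varepsilon)))/\lambda\rceil$. If $C_0$ is large enough, then $t^*\le N(m-1)$. By \eqref{eq:lam} and \eqref{eq:decay}, $h(x_{t^*},u_{t^*})\le g_{t^*}\le\lambda\varepsilon$. Using \eqref{eq:lam} again, $\hat V(x_{t^*})\le\varepsilon$. At time $t^*$, switch to the policy attaining $\hat V$, and afterwards apply $Kx$. This reaches $\Oo$ by time $Nm$ at a cost of at most $g_0+\varepsilon$.
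\end{proof}

\subsection{Sample-Based Safe Set and Q-function}
We call a block of consecutive repetitions \emph{$(\delta,\Lambda)$-dense} if every point of $\Gamma$ with last coordinate at most $\Lambda$ is within $\delta$ of one of its targets. Such a block performs $N$ steps of value iteration with error $\delta^2$. The proof adapts the projection argument of \cite{dudley,bi} to sets that change after every projection.

\begin{proposition}\label{p:block}
Let a $(\delta,\Lambda)$-dense block turn $(Q,L)$ into $(Q',L')$, and let $z\in\X\times[0,\Lambda]$.
\begin{enumerate}
\item[(a)] If $\B(z,\delta^2)\subseteq\epi\T^NQ$, then $z\in\epi Q'$.
\item[(b)] If $z\in\epi L'$, then $z$ is within $\delta^2$ of $\epi\T^NL$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $z'\in\X\times[0,\Lambda]$ and a unit vector $\nu$ with non-positive last coordinate. The function $(x,\mu)\mapsto\mu+b-|x|$ is $\sqrt2$-Lipschitz, is at least $2$ at $z'$, and tends to $-\infty$ along the ray $z'+t\nu$. So the ray meets $\Gamma$ at some $t\ge1$, at a height of at most $\Lambda$. Hence the block has a target $\zeta=z'+t\nu+e$ with $|e|\le\delta$. For any $\hat z$, writing $s=z'-\hat z$, we have $(\zeta-\hat z)^\top s=|s|^2+e^\top s+t\nu^\top s\ge t\nu^\top s-\delta^2/4$. Therefore
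\begin{equation}\label{eq:proj}
(\zeta-\hat z)^\top(z'-\hat z)\le0\quad\Longrightarrow\quad\nu^\top(z'-\hat z)\le\delta^2/4.
\end{equation}

(a) If $z\notin\epi Q'$, choose a unit vector $\nu$ with $\nu^\top(z-\hat z)>0$ for all $\hat z\in\epi Q'$. Its last coordinate is non-positive. Put $z'=z+\delta^2\nu\in\epi\T^NQ$ and take the target $\zeta$ found above. Let $\hat z$ be the projection computed for $\zeta$ in step~2. The set onto which $\zeta$ is projected contains $\epi\M Q\supseteq\epi\T^NQ$, so the premise of \eqref{eq:proj} holds. By step~3, $\hat z\in\epi Q'$. Hence $\nu^\top(z'-\hat z)>\delta^2$, a contradiction.

(b) If the distance exceeds $\delta^2$, choose a unit vector $\nu$ with $\nu^\top(z-\hat z)>\delta^2$ for all $\hat z\in\epi\T^NL$. Again its last coordinate is non-positive. Put $z'=z$, take the corresponding target, and let $\hat z$ be the projection used for its cut. The lower bound only increases, so $\hat z\in\epi\T^NL$. Since $z$ satisfies the cut, \eqref{eq:proj} gives a contradiction.
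\end{proof}

Chaining $O(j)$ blocks bounds the gap between the two approximations. Let $\varepsilon_j=j^{-3/2}\theta_j$.

\begin{proposition}\label{p:gap}
Let Assumptions~\ref{a:O}--\ref{a:loc} hold and use the scheme of Section~\ref{s:rule}. For all sufficiently large $j$, with probability at least $1-2^{-j}$, we have $\C_{\theta_j+\varepsilon_j}\subseteq\F^j$ and
\begin{equation}\label{eq:gap}
V^j(x)\le(L^j)_{\theta_j+\varepsilon_j}(x)+\varepsilon_j\qquad\text{whenever }(L^j)_{\theta_j+\varepsilon_j}(x)\le j.
\end{equation}
\end{proposition}
\begin{proof}
For a constant $C_1\ge1$ chosen below, set
\[
H=\lceil5C_0j\rceil,\quad \Lambda=6j+H(2\bar c+1),\quad \delta^n=C_1j^{n+3}2^{-j},\quad \varphi=\delta^2/r,\quad \beta=\varphi(\bar c+1).
\]
Then $\varphi\ge\delta^2\ge4^{-j}$ and $H\beta=O(j^94^{-j/n})$. For large $j$ we thus have $2\varphi\le2H\beta+4^{-j}\le\varepsilon_j$ and $\theta_j+\varepsilon_j\le1/2$.

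\emph{Density.} Split iteration $j$ into $H$ blocks of at least $\lfloor2^j/H\rfloor$ repetitions. Cover $\{|\xi|\le\Lambda+b\}$ by $O((j/\delta)^n)=O(2^j)$ balls of radius $\delta/3$ centered in that set. A block that draws a point in each ball is $(\delta,\Lambda)$-dense, because $2\sqrt2/3<1$. Each ball has probability at least $c\,\delta^nj^{-n-1}$. Thus some block misses some ball with probability at most $O(j2^j)\exp(-c'C_1j)$, where $c,c'>0$ do not depend on $C_1$. We fix $C_1$ so that this is at most $2^{-j}$ for large $j$. Assume from now on that all blocks are dense. Let $Q^{(m)},L^{(m)}$ be the functions after $m$ blocks.

\emph{Upper bound.} We claim that
\begin{equation}\label{eq:up}
Q^{(m)}\le G^{(m)}:=(\T^{Nm}Q^0)_\varphi+m\beta,\qquad 0\le m\le H.
\end{equation}
This holds for $m=0$, since $(Q^0)_\varphi=Q^0$. Suppose it holds for $m-1$. For $x\in\dom G^{(m)}$ and $|e|\le\delta^2$, inequality \eqref{eq:margin} gives
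\[
\T^NQ^{(m-1)}(x+e)\le G^{(m)}(x)-\varphi\le G^{(m)}(x)-\delta^2.
\]
Also $G^{(m)}(x)\le\Lambda$. Proposition~\ref{p:block}(a) with $z=(x,G^{(m)}(x))$ proves \eqref{eq:up} for $m$.

\emph{Lower bound.} We claim that
\begin{equation}\label{eq:down}
\min\{\T^{Nm}L^0,3j\}\le(L^{(m)})_\varphi+m\beta,\qquad 0\le m\le H.
\end{equation}
The case $m=0$ is clear. For the induction step we may assume $(L^{(m)})_\varphi(x)<3j$. Let $x=(1-\varphi)y+\varphi o$ attain this value, so that $L^{(m)}(y)\le6j\le\Lambda$. By Proposition~\ref{p:block}(b), there is $y'$ with $|y-y'|\le\delta^2$ and $\T^NL^{(m-1)}(y')\le L^{(m)}(y)+\delta^2$. Applying \eqref{eq:margin} at $(1-\varphi)y'+\varphi o$ with $e=(1-\varphi)(y-y')$, we obtain
\begin{equation}\label{eq:step}
\T^N\big((L^{(m-1)})_\varphi\big)(x)\le(L^{(m)})_\varphi(x)+\beta.
\end{equation}
Since $h\ge0$, every $G\ge0$ satisfies $\T\min\{G,3j\}\ge\min\{\T G,3j\}$. Applying $\T^N$ to \eqref{eq:down} for $m-1$ and using \eqref{eq:step} therefore proves \eqref{eq:down} for $m$.

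\emph{Conclusion.} Put $\theta'=\theta_j+\varphi-\theta_j\varphi$. Proposition~\ref{p:lyap}, \eqref{eq:up} and \eqref{eq:tprop} give
\begin{equation}\label{eq:Vup}
V^j\le(Q^j)_{\theta_j}\le(\T^{NH}Q^0)_{\theta'}+H\beta.
\end{equation}
Proposition~\ref{p:vi} applies with $m=H$, $\ell=3j$ and $\varepsilon=4^{-j}$. Its part (a) gives $\C_\varphi\subseteq\dom\T^{NH}Q^0$. Since $\theta'+\varphi\le\theta_j+\varepsilon_j$, the claimed inclusion follows.

Now let $\mu=(L^j)_{\theta_j+\varepsilon_j}(x)\le j$. By \eqref{eq:tprop}, we can write $x=(1-\theta')y+\theta'o$ with $o\in\Oo$ and $(1-\theta')(L^j)_\varphi(y)\le\mu$. Then $(L^j)_\varphi(y)+H\beta<3j$. So \eqref{eq:down} and Proposition~\ref{p:vi}(b) give $\T^{NH}Q^0(y)\le(L^j)_\varphi(y)+H\beta+4^{-j}$. By \eqref{eq:Vup}, $V^j(x)\le\mu+2H\beta+4^{-j}\le\mu+\varepsilon_j$.
\end{proof}

\subsection{Convergence to the Optimum}
Proposition~\ref{p:gap} quickly yields a rate for the memoryless law $\kappa^j$. The monotone policy $\pi^j$ is harder to analyze. It may follow an old law towards the boundary of $\C$, where $V^j-L^j$ need not be small. The tightening in \eqref{eq:law} was introduced for this case: convexity in $\theta$ transfers the margin kept by an old law to all newer ones.

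\begin{theorem}\label{t:rate}
Let Assumptions~\ref{a:O}--\ref{a:loc} hold, use the scheme of Section~\ref{s:rule} with $\theta_j$ from \eqref{eq:theta}, and fix $\omega\in(0,1)$.
\begin{enumerate}
\item[(a)] There are deterministic constants $C,j_0$ such that, for each $j\ge j_0$, with probability at least $1-2^{-j}$,
\[
\C_{2\theta_j}\subseteq\F^j\subseteq\C\qquad\text{and}\qquad J_{\kappa^j}-J^*\le V^j-L^j\le C\theta_j\ \text{ on }\C_\omega.
\]
\item[(b)] Almost surely, the bounds in (a) hold for all large $j$, and
\[
\sup_{x\in\C_\omega}\big(J_{\pi^j}(x)-J^*(x)\big)=O(j\theta_j)=O(R^{-2/n}\log^{12}R)\qquad\text{as }j\to\infty.
\]
The implied constant may depend on the realized samples.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The inclusions follow from Proposition~\ref{p:gap} and Theorem~\ref{t:dom}. By Proposition~\ref{p:vi}(a), $J^*$ is bounded on $\C_{\omega/2}$ by a constant $C'$. Since $\C_\omega\subseteq(1-\frac\omega2)\C_{\omega/2}+\frac\omega2\Oo$ and $L^j\le J^*$, we have $(L^j)_{\omega/2}\le C'$ on $\C_\omega$. For $x\in\C_\omega$ and $\theta\le\omega/2$, property \eqref{eq:tprop} gives
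\[
(L^j)_\theta(x)\le\min\{C',\ L^j(x)+2C'\theta/\omega\}.
\]
Now apply \eqref{eq:gap} and recall that $L^j\le J^*\le J_{\kappa^j}\le V^j$.

(b) By the Borel--Cantelli lemma, almost surely there is $k_0$ such that $\C_\omega\subseteq\F^{k_0}$ and the conclusions of Proposition~\ref{p:gap} hold for all iterations $k\ge k_0$. On its domain, $V^i$ is at most $\bar c$ plus the largest label in $Q^i$. So there is a common finite bound $\bar v$ for $V^1,\ldots,V^{k_0}$ on their domains. Since $\theta_k/\theta_{k-1}\to4^{-1/n}$, we can choose an integer $k_1\ge\max\{k_0,\bar v\}$ with $\theta_k+\varepsilon_k\le\theta_{k-1}$ for all $k>k_1$. Define
\[
\sigma_k=\bar v/\theta_{k_1}\quad(k\le k_1),\qquad \sigma_k=\sigma_{k-1}+(\sigma_{k-1}+1)k^{-3/2}\quad(k>k_1).
\]
This sequence is non-decreasing and has a finite limit $\sigma$.

Fix $j>k_1$, $x_0\in\C_\omega$ and a trajectory of $\pi^j$. Let $a_t=J^*(x_0)+t\sigma\theta_j$, and let $i$ denote the mode at time $t$ before the tests. The initial mode is at most $k_0$, so \eqref{eq:dec} gives $S_t+V^i(x_t)\le\bar v$ at all times. We prove by induction on $t$ that
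\begin{equation}\label{eq:inv}
S_t+L^j(x_t)\le a_t,\qquad S_t+V^i(x_t)\le a_t+\sigma_i\theta_i.
\end{equation}
Both inequalities hold at $t=0$, because $L^j\le J^*$ and $\bar v\le\sigma_i\theta_i$. Assume that they hold at time $t$. From $L^j\le J^*\le\M Q^i$ we get $(L^j)_{\theta_i}\le V^i$. Convexity in $\theta$ and \eqref{eq:inv} then give
\begin{equation}\label{eq:chord}
S_t+(L^j)_\theta(x_t)\le a_t+\sigma_i\theta\qquad\forall\theta\in[0,\theta_i].
\end{equation}
We claim that
\begin{equation}\label{eq:all}
S_t+V^k(x_t)\le a_t+\sigma_k\theta_k\qquad\forall k\in\{i,\ldots,j\}.
\end{equation}
For $k=i$ this is \eqref{eq:inv}. For $i<k\le k_1$ the left-hand side is at most $\bar v\le\sigma_k\theta_k$. For $k>\max\{i,k_1\}$ we have $\theta_k+\varepsilon_k\le\theta_i$, and hence
\[
(L^k)_{\theta_k+\varepsilon_k}(x_t)\le(L^j)_{\theta_k+\varepsilon_k}(x_t)\le V^i(x_t)\le\bar v\le k.
\]
So \eqref{eq:gap} applies at iteration $k$. Together with \eqref{eq:chord}, it yields
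\[
S_t+V^k(x_t)\le a_t+\sigma_i(\theta_k+\varepsilon_k)+\varepsilon_k\le a_t+\sigma_k\theta_k.
\]
This proves \eqref{eq:all}.

The second inequality of \eqref{eq:inv} at time $t+1$ follows from \eqref{eq:all} with $k=i_t$ and from \eqref{eq:lyap}. For the first one, note that $\T_{u_t}L^j(x_t)\le V^j(x_t)$. If $i_t<j$, this holds because the last test failed. If $i_t=j$, it follows from \eqref{eq:lyap} and $L^j\le V^j$. Using \eqref{eq:all} with $k=j$, we get
\[
S_{t+1}+L^j(x_{t+1})\le S_t+V^j(x_t)\le a_t+\sigma\theta_j=a_{t+1}.
\]
The induction is complete, and in particular $S_t\le a_t$ for all $t$.

It remains to bound the tail of the cost. By \eqref{eq:dec}, the cost paid from time $t$ on is at most $g_t=V^{i_t}(x_t)$. Since $\M Q^{i_t}\le\hat V$ and $\theta_{i_t}\le1/2$, we have $g_t\le\hat V_{1/2}(x_t)$. Therefore \eqref{eq:dec}, \eqref{eq:lam} and \eqref{eq:decay} give $g_T\le\theta_j$ for $T=\lceil1+(\bar v+\log(1/\theta_j))/\lambda\rceil=O(j)$. The total cost is at most $J^*(x_0)+(T\sigma+1)\theta_j$. Neither $T$ nor $\sigma$ depends on $x_0$ or on the disturbances.
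\end{proof}

\section{Results}
In this section we study one example analytically, to show that the exponent $2/n$ cannot be improved in general. Let
\begin{equation}\label{eq:ex}
x_{t+1}=x_t+u_t,\quad \W=\Oo=\{0\},\quad \X=[-3,3]^n,\quad \U=[-6,6]^n,\quad h(x,u)=|x|^2+2|u|^2.
\end{equation}
Assumptions~\ref{a:O}--\ref{a:loc} hold for every $N$, and $\C=\X$. Any two points of $\X$ are joined by an admissible input. The identity $h(x,u)+2|x+u|^2=2|x|^2+4|u+x/2|^2$ shows that $J^*(x)=2|x|^2$ on $\X$. It also shows that every policy with first input $u$ satisfies
\begin{equation}\label{eq:loss}
J_\pi(x)-J^*(x)\ge4|u+x/2|^2.
\end{equation}

\begin{theorem}\label{t:lower}
Consider problem \eqref{eq:ex}. There are $c,C>0$, depending only on $n$ and $N$, with the following property. Let $\kappa^1,\ldots,\kappa^j$ be laws of the form \eqref{eq:law}. Each may use any tightening in $[0,1/2]$ and any function \eqref{eq:Q} with at most $M\ge1$ states and arbitrary non-negative labels. If the first input of a policy $\pi$ at each $x\in\B(0,1/2)$ is one of $\kappa^1(x),\ldots,\kappa^j(x)$, then
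\[
\sup_{|x|\le1/2}\big(J_\pi(x)-J^*(x)\big)\ge c\,j^{-C}M^{-2/n}.
\]
\end{theorem}
\begin{proof}
\emph{One law.} Consider first a law $\kappa=u_Q$ without tightening. Let $V=\M Q$ and $e(x)=\kappa(x)+x/2$. On $\X$ we have $V(x)=|x|^2+\min_y\{2|y-x|^2+P^{N-1}(y)\}$. The minimum is a Moreau envelope, so it is differentiable and its minimizer $x+\kappa(x)$ is $1$-Lipschitz. Hence $e$ is $2$-Lipschitz, and $\nabla(V-J^*)=-4e$ in the interior of $\X$.

Let $\mathcal D$ consist of the points $2^k\bar x$, where $1\le k\le N$ and $\bar x$ is a stored state or the origin. Put $a=8^{-N}/3$. We claim that, for $|x|\le1$ and $0<\tau\le1$,
\begin{equation}\label{eq:por}
|x|_{\mathcal D}\ge\tau\quad\Longrightarrow\quad\gamma:=\max_{\B(x,\tau)}|e|\ge a\tau.
\end{equation}
Set $x_0=x$, and let $x_{t+1}$ be the optimal successor in $\T P^{N-t-1}(x_t)$. Stop at the first $k\ge1$ such that $k=N$ or $P^{N-k}(x_k)<\T P^{N-k-1}(x_k)$. Write $P=P^{N-k}$. By \eqref{eq:M}, all $y_0,\ldots,y_k\in\X$ satisfy
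\begin{equation}\label{eq:path}
V(y_0)\le\sum_{t<k}h(y_t,y_{t+1}-y_t)+P(y_k),
\end{equation}
with equality for $y_t=x_t$. Since $V(x)\le3|x|^2$, we have $|x_t|\le\sqrt3$ for $t<k$. These states are interior, so stationarity gives $x_{t+1}=\frac52x_t-x_{t-1}$ for $0<t<k$. As $x_1=x/2+e(x)$, it follows that
\begin{equation}\label{eq:el}
x_k=2^{-k}x+\tfrac23(2^k-2^{-k})e(x).
\end{equation}

By the choice of $k$, the point $(x_k,P(x_k))$ is a convex combination of points of $\epi P$ that gives positive weight to a point of $\epi Q$. By \eqref{eq:Q}, we may take this point to lie above some $\bar x$ that is a stored state or the origin. Let $v=\bar x-x_k$, and suppose that $v\ne0$. Then $s\mapsto P(x_k+sv)$ is affine on $[-s_0,1]$ for some $s_0>0$. In \eqref{eq:path}, take $y_t=x_t+s2^{-t}v$ for $t<k$ and $y_k=x_k+s2^{1-k}v$. This is allowed for $s\in[-s_0,1]$ with $|sv|\le1$, and it gives
\[
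V(x+sv)\le V(x)+gs+(2-4^{1-k})s^2|v|^2
\]
for some $g\in\R$. Equality holds at $s=0$, so $g=\nabla V(x)^\top v$. Subtracting the expansion of $J^*$, and using $|\nabla(V-J^*)|\le4\gamma$ on $\B(x,\tau)$, we obtain $4^{1-k}s^2|v|^2\le8\gamma s|v|$ for $s|v|=\min\{\tau,|v|\}$. Thus
\[
\min\{\tau,|v|\}\le2\cdot4^N\gamma,
\]
which also holds if $v=0$. If $|v|\ge\tau$, this proves \eqref{eq:por}. Otherwise \eqref{eq:el} gives $\tau\le|x-2^k\bar x|\le2^k|v|+4^k\gamma\le3\cdot8^N\gamma$, and \eqref{eq:por} follows again.

A tightening $\theta\le1/2$ replaces $e(x)$ by $(1-\theta)e(x/(1-\theta))$. This preserves the Lipschitz bound. It also preserves \eqref{eq:por} for $|x|,\tau\le1/2$, with $(1-\theta)\mathcal D$ in place of $\mathcal D$.

\emph{All laws.} Let $e^1,\ldots,e^j$ be the errors of the $j$ laws. Their exceptional sets contain at most $jN(M+1)$ points in total. By a packing argument, some ball $\B(x,3\tau)\subseteq\B(0,1/2)$ with $\tau\ge c_0(jM)^{-1/n}$ avoids all these points, where $c_0>0$ depends only on $n$ and $N$.

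By \eqref{eq:por}, each law has a point $x^i\in\B(x,\tau)$ with $|e^i(x^i)|\ge a\tau$. Each ball $\B(x^i,a\tau/4)$ fills the fraction $(a/8)^n$ of $\B(x,2\tau)$. So some point $x'$ lies in at least this fraction of the balls. The corresponding laws satisfy $|e^i|\ge a\tau/4$ on $\B(x',a\tau/8)\subseteq\B(x,3\tau)$. Repeat the argument for the remaining laws, with center $x'$ and with $a\tau/24$ in place of $\tau$. No law remains after at most $1+(8/a)^n\log j$ rounds. The balls are nested and each round shrinks the radius by a constant factor. At the last center we therefore have $|e^i|\ge c'j^{-C'}M^{-1/n}$ for all $i$, with $c',C'$ depending only on $n$ and $N$. Inequality \eqref{eq:loss} concludes the proof.
\end{proof}

With $j=1$, Theorem~\ref{t:lower} gives the lower bound $cM^{-2/n}$ for a single law. Now consider the scheme of Section~\ref{s:rule}, with roll-out lengths bounded by a polynomial in $j$. The number $M$ of stored states, counted with repetitions, lies between $2^j$ and $2^jj^{O(1)}$. Since $\B(0,1/2)\subseteq\C_{1/2}$, Theorems~\ref{t:rate} and~\ref{t:lower} show that on this example the error of $\pi^j$ over $\C_{1/2}$ is almost surely of order $M^{-2/n}$, up to powers of $\log M$.

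\section{Conclusions}
We showed that robust LMPC for linear systems with convex costs needs neither exact reachable sets nor policy evaluation. Any finite set of roll-outs gives safety, a non-shrinking domain and a worst-case cost that is non-increasing at every feasible state. Under Assumption~\ref{a:loc} and with randomized initial states, the domain converges to the maximal invariant set and the cost converges to the optimum away from its boundary. The exponent of the cost error is optimal for this class of controllers.

These results concern a modified controller, and they do not bound the failure probabilities of the particular approximation used in \cite{source}. They require a known model, and the rate requires the freedom to choose where roll-outs start. The rate is asymptotic, and we have not tested the scheme numerically. We do not know whether a memoryless policy can achieve both exact monotonicity and the same rate, or whether the logarithmic factors can be removed.

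\begin{thebibliography}{99}\small
\bibitem{source} U. Rosolia and F. Borrelli, ``Sample-based learning model predictive control for linear uncertain systems,'' arXiv:1904.06432, 2019.
\bibitem{lmpc} U. Rosolia and F. Borrelli, ``Learning model predictive control for iterative tasks. A data-driven control framework,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
\bibitem{wz} K. P. Wabersich and M. N. Zeilinger, ``Linear model predictive safety certification for learning-based control,'' in \emph{Proc. IEEE CDC}, 2018; arXiv:1803.08552.
\bibitem{rzb} U. Rosolia, X. Zhang, and F. Borrelli, ``Robust learning model predictive control for linear systems performing iterative tasks,'' arXiv:1911.09234.
\bibitem{pkb} H. Petrenz, J. K\"ohler, and F. Borrelli, ``Robust MPC for uncertain linear systems: Combining model adaptation and iterative learning,'' arXiv:2504.11261, 2025.
\bibitem{abc} B. Thananjeyan et al., ``ABC-LMPC: Safe sample-based learning MPC for stochastic nonlinear dynamical systems with adjustable boundary conditions,'' arXiv:2003.01410, 2020.
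\bibitem{licq} U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate, and C. N. Jones, ``On the optimality and convergence properties of the iterative learning model predictive controller,'' arXiv:2010.15153.
\bibitem{lr} B. Lincoln and A. Rantzer, ``Relaxing dynamic programming,'' \emph{IEEE Trans. Autom. Control}, vol. 51, 2006.
\bibitem{rddp} A. Georghiou, A. Tsoukalas, and W. Wiesemann, ``Robust dual dynamic programming,'' \emph{Oper. Res.}, vol. 67, pp. 813--830, 2019.
\bibitem{leclere} V. Lecl\`ere, ``SDDP has polynomial iteration complexity in the horizon,'' arXiv:2610.12713, 2026.
\bibitem{hmv} B. Houska, M. A. M\"uller, and M. E. Villanueva, ``Control Lyapunov function design via configuration-constrained polyhedral computing,'' arXiv:2503.16076, 2025.
\bibitem{dudley} R. M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol. 10, 1974.
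\bibitem{bi} E. M. Bronshteyn and L. D. Ivanov, ``The approximation of convex sets by polyhedra,'' \emph{Siberian Math. J.}, vol. 16, 1975.
\bibitem{gc} P.-O. Gutman and M. Cwikel, ``An algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states,'' \emph{IEEE Trans. Autom. Control}, vol. 32, 1987.
\bibitem{cgc} H. S. Chang, R. Givan, and E. K. P. Chong, ``Parallel rollout for online solution of partially observable Markov decision processes,'' \emph{Discrete Event Dyn. Syst.}, vol. 14, 2004.
\bibitem{macqueen} J. MacQueen, ``A test for suboptimal actions in Markovian decision problems,'' \emph{Oper. Res.}, vol. 15, 1967.
\bibitem{sm} P. O. M. Scokaert and D. Q. Mayne, ``Min-max feedback model predictive control for constrained linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 43, 1998.
\bibitem{gr} L. Gr\"une and A. Rantzer, ``On the infinite horizon performance of receding horizon controllers,'' \emph{IEEE Trans. Autom. Control}, vol. 53, 2008.
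\end{thebibliography}
\end{document}
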